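\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{corollary}{Corollary}
\newtheorem*{Hyp}{H}
\newtheorem*{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\def\d{\delta}
\def\g{\gamma}
\def\s{\sigma}
\def\z{\zeta}
\def\f{\varphi}

\title{Legendre Duality for the Metastable States of Vector Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study spin glasses of $N$ unit spins in $\R^n$ at zero temperature, as $N$ and $n$ tend to infinity. The couplings are orthogonally invariant, and their eigenvalue counting function vanishes at the upper edge with an exponent $\g>1$. This includes the Sherrington--Kirkpatrick and Hopfield models with Gaussian disorder. We prove that, with high probability, the energy of \emph{every} local minimum, measured from the spectral edge, is asymptotic to the Legendre transform of the ground state energy of an explicit Gaussian model. Moreover there is an explicit $r_N$, of order $N^{1/(\g+1)}$, such that for $n\geq(1+\e)r_N$ every local minimum is global and solves the semidefinite relaxation, while for $n\leq(1-\e)r_N$ no configuration solves it. For these couplings the Burer--Monteiro factorisation is therefore free of spurious minima as soon as its rank exceeds that of the solution by a factor $1+\e$.

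\vspace{3mm}
\noindent\textbf{MSC:} 82B44, 90C22, 60B20.
\end{abstract}

\maketitle

\section{Introduction and Main Result}

In high dimension, a constraint on the length of a vector can be replaced by a Gaussian weight with a suitably tuned mass. This is the mechanism behind the solution of the spherical ferromagnet \cite{BK}. Genovese and Tantari \cite{GT} worked it out for spin glasses with pair interaction: the free energies of the spherical model and of a Gaussian model with a quartic regularisation are Legendre transforms of each other, and both are replica symmetric. Their motivation was the Hopfield model with Gaussian patterns, whose rotation invariance they proposed to exploit further.

The spherical model has a single constraint, whereas a model of spins of fixed length has one at each site. If the spins have $n$ components, the duality is expected to reappear for large $n$ \cite{AJKT}. We determine, at zero temperature, in which sense and from which $n$ on this happens. The answer covers every local minimum of the energy, and not only the ground states.

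A configuration is a matrix $V\in\R^{N\times n}$ whose rows $v_1,\dots,v_N$ are unit vectors. The Hamiltonian is
\begin{equation}\label{eq:H}
H_N(V):=-\sum_{i,j=1}^N J_{ij}\,v_i\cdot v_j .
\end{equation}
Let $\lambda_1\geq\dots\geq\lambda_N$ be the eigenvalues of $J$, and put $a_j:=\lambda_1-\lambda_j$ and $\cN(x):=\#\{j:a_j\leq x\}$. Our assumption on the disorder is the following.

\begin{Hyp}
$J=O\operatorname{diag}(\lambda_j)O^T$, where $O=(u_1,\dots,u_N)$ is a Haar orthogonal matrix independent of the eigenvalues. There are constants $\g>1$ and $b,L>0$ such that, with $\d_N:=N^{-1/(\g+1)}$:
\begin{enumerate}
\item[(i)] with probability tending to one, $a_N\leq L$ and $\cN(x)\leq LNx^\g$ for all $x\geq\d_N$;
\item[(ii)] $\d_N\,\cN(x\d_N)\to bx^\g$ in probability, for each $x>0$;
\item[(iii)] the empirical law of the $a_j$ converges in probability to a deterministic law $\varrho$.
\end{enumerate}
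\end{Hyp}

By (i) the susceptibility $\chi:=\int a^{-1}\varrho(da)$ is finite and positive. We set
\begin{equation}\label{eq:r}
\bar\mu_N:=\Big(\frac{\g+1}{\chi bN}\Big)^{1/(\g+1)},\qquad r_N:=\frac{\g+1}{\chi\bar\mu_N}.
\end{equation}
Energies are measured from the spectral edge. For any matrix $Y$ with $N$ rows $y_i$ of arbitrary length (soft spins), let
$$
A:=\lambda_1-J,\qquad P_Y:=\frac1NYY^T,\qquad E(Y):=\tr(AP_Y).
$$
For a configuration, $E(V)=\lambda_1+H_N(V)/N$.

There are two natural Gaussian duals. The first has one mass $\mu$ and a quartic term, which for $n=1$ is a multiple of the regularisation used in \cite{GT}. With $F(P):=\tr(AP)+\|P\|_F^2/(2\chi)$, the Legendre transform of its ground state energy is
\begin{equation}\label{eq:Eg}
E^g_n:=\max_{\mu\in\R}\ \min_{Y\in\R^{N\times n}}\big(F(P_Y)-\mu(\tr P_Y-1)\big)
=\max_{\mu\in\R}\Big(\mu-\frac\chi2\sum_{j\leq n}(\mu-a_j)_+^2\Big),
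\end{equation}
by von Neumann's trace inequality. The optimal mass $\mu_n$ and the optimal matrix $P_Y=P_n$ are given by
\begin{equation}\label{eq:Pn}
P_n:=\chi\sum_{j\leq n}(\mu_n-a_j)_+\,u_ju_j^T,\qquad \tr P_n=1 .
\end{equation}
The second dual has one mass per site and no quartic term. It gives the lower bound
\begin{equation}\label{eq:sdp}
E(V)\geq E^*:=\max\Big\{-\frac1N\sum_id_i\ :\ A+\operatorname{diag}(d)\succeq0\Big\}.
\end{equation}
By semidefinite duality, $E^*$ is the ground state energy for $n=N$. It is the value of the Max-Cut semidefinite relaxation with cost $J$, and minimising \eqref{eq:H} for a smaller $n$ is the Burer--Monteiro method for that program \cite{BM}.

For Sherrington--Kirkpatrick (SK) couplings, $E^*\to0$ was proved in \cite{MS}. Hastings \cite{Has} predicted that the spins of the optimum span of order $N^{2/5}$ dimensions. Aspelmeier and Moore \cite{AM} explained this exponent by balancing an energy of order $1/n$ against the spread of the top $n$ eigenvalues, and $F$ is a precise form of that balance. The rank of the optimum and the cost of a rank constraint in random programs of this kind are the subject of the recent preprints \cite{BN,ORS}. We claim no novelty for what our theorem says about the ground states of the SK model.

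Our concern is with the local minima, since these are what a local dynamics finds. For almost every $J$ they are all global when $n(n+1)/2>N$ \cite{BVB}, and as a statement about almost every $J$ this is essentially optimal \cite{WW}. For smaller $n$ one has the bound $E(V)-E^*=O(1/n)$ \cite{MMMO}, which is never exact and, for $n=O(r_N)$, is of the order of $E(V)$ itself. Exact results at small $n$ are known when $J$ contains a planted solution of bounded rank, see for instance \cite{MB}. Here nothing is planted, and the rank of the solution diverges.

We call a configuration \emph{metastable} if it is a critical point of $H_N$ on the product of spheres with non-negative Hessian. Every local minimum is metastable.

\begin{theorem}
Assume \textbf{H}, let $n=n_N\leq N$ tend to infinity at any speed, and fix $\e\in(0,1)$. With probability tending to one, the following statements hold for all metastable configurations $V$ simultaneously.
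\begin{enumerate}
\item[(a)] $|E(V)-E^g_n|\leq\e E^g_n$.
\item[(b)] If $n\geq\e r_N$, then $\|P_V-P_n\|_F\leq\e\|P_n\|_F$.
\item[(c)] If $n\geq(1+\e)r_N$, then $V$ is a ground state and $E(V)=E^*$ exactly. If $n\leq(1-\e)r_N$, then $E(V)\geq(1+c)E^*>E^*$, where $c=c(\e,\g)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The energy is explicit. With $u:=\min(n/r_N,1)$,
\begin{equation}\label{eq:e}
E^g_n=(1+o(1))\,\bar\mu_N\,e(u),\qquad
e(u):=\frac1{\g+1}\Big(\frac1{2u}+\g u^{1/\g}-\frac{\g\,u^{1+2/\g}}{2(\g+2)}\Big).
\end{equation}
In particular every metastable state has energy $(1+o(1))/(2\chi n)$ when $1\ll n\ll r_N$. Part (b) is a strong form of replica symmetry: all metastable states have asymptotically the same correlations $v_i\cdot v_j$, even below $r_N$, where the relaxation is not tight.
\end{remark}

\begin{remark}\label{rem:SK}
In the SK model, $J$ is a GOE matrix with off-diagonal variance $1/N$. With probability tending to one, its eigenvalues are within $N^{-2/3+o(1)}$ of the quantiles of the semicircle law \cite{EYY}. Hence \textbf{H} holds with $\g=3/2$, $b=2/(3\pi)$ and $\chi=1$, and
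$$
r_N=r_N^{SK}:=\frac52\Big(\frac{4N}{15\pi}\Big)^{2/5}.
$$
\end{remark}

The theorem is proved in Section \ref{sec:proof}, in four steps.
\begin{enumerate}
\item We solve the Gaussian model and show that its ground state is stable.
\item We show that the lengths of soft spins built from low modes always fluctuate like those of Gaussian vectors. We then compute the energy needed to correct these lengths with high modes. This is the origin of the quartic term in $F$.
\item We test the Hessian at a metastable state against the Gaussian ground state, which gives (a) and (b).
\item We count the small eigenvalues of the optimal matrix in \eqref{eq:sdp}, and use the spare spin components to turn approximate optimality into exact optimality.
\end{enumerate}
Section \ref{sec:concl} contains the application to the Hopfield model.

We write $\av{\f}:=N^{-1}\sum_i\f_i$ and $\|\f\|^2:=\av{\f^2}$, and identify a function $\f$ of the site with a diagonal matrix. For soft spins, $(Y,Z):=\av{y\cdot z}$ and $\|Y\|^2:=(Y,Y)=\tr P_Y$. The norms $\|\cdot\|_F$ and $\|\cdot\|_\op$ are not normalised.

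\section{Proof of the Theorem}\label{sec:proof}

Passing to subsequences and conditioning on the eigenvalues, we may assume that they are deterministic. Since the signs of the $u_j$ play no role, we take $O$ uniform on $SO(N)$. We use three scales:
$$
\d:=\max(1/n,\d_N),\qquad \ell:=\log(1/\d),\qquad s:=\d^{(\g-1)/(128\g)}.
$$
Note that $\d\leq s^{128}$ and $1/(N\d)\leq\d^\g$, and that a positive power of $s$ times any power of $\ell$ tends to zero. Let $\Pi_x$ be the spectral projector of $A$ on $[0,x]$. The \emph{low modes} are the range of $\Pi_s$. A dyadic decomposition and (i) give
\begin{equation}\label{eq:low}
\frac1N\tr\big(\Pi_x(A+\d)^{-1}\big)\leq Cx^{\g-1},\qquad x\geq\d .
\end{equation}

An event has \emph{overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$. Apart from Lemma \ref{lem:transfer}, which has its own probability bound, all the statements below hold with overwhelming probability. In them $K$ is an arbitrary fixed constant, and the terms $O(\cdot)$ and $o(\cdot)$ are uniform over the matrices and functions being quantified. We often use that $E(\cdot)^{1/2}$ is a seminorm, with $E(Y)\leq L\|Y\|^2$ and $\|AY\|^2\leq LE(Y)$.

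\subsection{Ground State of the Gaussian Model}

\begin{lemma}\label{lem:gauss}
Formula \eqref{eq:e} holds, $E^g_n$ is of order $\d$, and $\mu_n$, $\|P_n\|_\op$ and $\|P_n\|_F^2$ are $O(\d)$. Suppose that $n\geq\e r_N$, and let $P\succeq0$ have rank at most $n$, with $\tr P=1+o(1)$ and $F(P)\leq E^g_n+o(\d)$. Then $\|P-P_n\|_F^2=o(\d)$, while $\|P_n\|_F^2$ is of order $\d$.
\end{lemma}

\begin{proof}
By (ii), $a_j=\bar\mu_N((j/r_N)^{1/\g}+o(1))$ uniformly for $j=O(r_N)$. The inequality $\chi j(\mu_n-a_j)\leq1$ with $j=\lfloor1/\d\rfloor$ gives $\mu_n=O(\d)$, and hence the upper bounds on $P_n$. The rank of $P_n$ is $O(1/\d)$, so $\|P_n\|_F^2$ and $E^g_n=F(P_n)$ are of order $\d$.

To prove \eqref{eq:e} we may assume that $n/r_N$ has a limit in $[0,\infty]$. If it is zero, use $1/(2\chi n)\leq E_n^g\leq1/(2\chi n)+a_n$. If it is $u\in(0,1)$, then $\mu_n/\bar\mu_N\to(u^{-1}+\g u^{1/\g})/(\g+1)$, which exceeds $u^{1/\g}$, so all $n$ modes are occupied. Otherwise $\mu_n/\bar\mu_N\to1$. In the last two cases \eqref{eq:Eg} is a Riemann sum, which gives \eqref{eq:e}.

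For the last claim let $B:=\chi(\mu_n-A)_+$, with eigenvalues $B_1\geq B_2\geq\cdots$. Here $\d$ is of order $\d_N$, so $\|B\|_F^2=O(\d)$. Let $p_1\geq p_2\geq\cdots$ be the eigenvalues of $P$. Since $E^g_n=\mu_n-\|P_n\|_F^2/(2\chi)$, the hypotheses give
$$
o(\d)\geq\|P\|_F^2-2\tr(BP)+\|P_n\|_F^2=\sum_{j\leq n}(p_j-B_j)^2+2\Big(\sum_{j\leq n}p_jB_j-\tr(BP)\Big).
$$
Both terms on the right are non-negative. Let $\tilde P$ have the eigenvectors of $P$ and the eigenvalues of $P_n$. Then $\|P-\tilde P\|_F^2=o(\d)$ and $\tr(B(P_n-\tilde P))=o(\d)$.

By the trace inequality, $\tr(g(B)(P_n-\tilde P))\geq0$ for every non-decreasing $g$. If $g$ is $M$-Lipschitz, with $M$ fixed, we apply this to $Mx-g(x)$ and get $\tr(g(B)(P_n-\tilde P))\leq o(\d)$. Fix $\z>0$. Take $g(x)=x$ for $x\geq B_n$, $g(x)=0$ for $x\leq(B_n-\z\d)_+$, and $g$ linear in between. By (ii), $g(B)-P_n$ has rank $O(\z/\d)$, so $\|g(B)-P_n\|_F^2=O(\z\d)$. Therefore
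$$
\|P_n-\tilde P\|_F^2=2\tr\big(P_n(P_n-\tilde P)\big)\leq C\sqrt\z\,\d+o(\d),
$$
and $\z$ is arbitrary.
\end{proof}

\subsection{Lengths of Soft Spins}

We use two standard facts. If $\Phi$ is $M$-Lipschitz on $SO(N)$ for the Frobenius norm, then \cite[Theorem 5.17]{Me}
\begin{equation}\label{eq:conc}
\PP(|\Phi(O)-\E\Phi(O)|>t)\leq2e^{-cNt^2/M^2}.
\end{equation}
If $B$ is a fixed symmetric matrix and $X=N(OBO^T)_{ii}-\tr B$, then
\begin{equation}\label{eq:mom}
\E X^2\leq2\|B\|_F^2,\qquad \E X^4\leq60\|B\|_F^4 .
\end{equation}
The same bounds hold for $X=\xi^TB\xi-\tr B$ with $\xi$ standard Gaussian, with equality in the first. The spherical case follows from the Gaussian one, applied to the traceless part of $B$, because $|\xi|$ and $\xi/|\xi|$ are independent.

A metastable state may depend on $O$ in an arbitrary way, so we need estimates that hold for all soft spins of low energy. We obtain them by comparison with a free Gaussian model. The use of relative entropy for uniform bounds is the PAC-Bayesian method, as in \cite{AC,Ol}.

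Let $\Sigma$ be a deterministic non-negative function of $A$, and let $m<N$. For $P\succeq0$ with range contained in that of $\Sigma$, let $\GG_P$ be the law of an $N\times m$ matrix with independent centred Gaussian columns of covariance $(NP+\Sigma)/m$.

\begin{lemma}\label{lem:transfer}
Let $\cB\subset\R^{N\times m}$ be a deterministic Borel set such that $\PP(OY\in\cB)\leq e^{-x}$ for every fixed $Y$. With probability at least $1-e^{-x/2}$, for all $P$ as above,
$$
\GG_P(\cB)\leq\frac{mN\tr(\Sigma^{-1}P)+2}{x}.
$$
\end{lemma}

\begin{proof}
By Fubini's theorem $\E\,\GG_0(\cB)\leq e^{-x}$, so $\GG_0(\cB)\leq e^{-x/2}$ with the stated probability. The relative entropy $\mathrm{Ent}$ of $\GG_P$ with respect to $\GG_0$ is at most $\frac12mN\tr(\Sigma^{-1}P)$. We conclude by the entropy inequality $\GG_P(\cB)\log(1/\GG_0(\cB))\leq\mathrm{Ent}+\log2$.
\end{proof}

We apply this with two choices of $\Sigma$, both satisfying $\Sigma\preceq\ell^{13}(A+\d)^{-1}$. Put $\bar\Sigma:=\tr\Sigma/N$. By \eqref{eq:low}, $\|\Sigma/N\|_F^2\leq C\ell^{26}/(N\d)$. Hence
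\begin{equation}\label{eq:diag}
\|\Sigma/N\|_F^2=o(\d),\qquad \av{(\Sigma_{ii}-\bar\Sigma)^2}=o(\d).
\end{equation}
The second bound follows from \eqref{eq:mom} and \eqref{eq:conc}, as the square root of its left side is $2\ell^{13}/(\d\sqrt N)$-Lipschitz in $O$. Moreover, if $\tr P+\bar\Sigma=O(1)$ and $Y$ has law $\GG_P$, a variance computation gives
\begin{equation}\label{eq:sample}
\int\Big(\|P_Y-P-\Sigma/N\|_F^2+\big\langle\big(|y_i|-\sqrt{NP_{ii}+\Sigma_{ii}}\,\big)^2\big\rangle\Big)d\GG_P=O(1/m).
\end{equation}
The second term also controls the difference between $\|Y\|$ and $(\tr P+\bar\Sigma)^{1/2}$.

For $P\succeq0$, define the fluctuation of the squared lengths, its natural scale, and a set of exceptional sites:
$$
h_P(i):=NP_{ii}-\tr P,\qquad \s_P:=\|P\|_F+\sqrt\d,\qquad I(P):=\{i:|h_P(i)|>\ell\s_P\}.
$$

\begin{lemma}\label{lem:low}
Let $P\succeq0$ have range in the low modes, with $\tr P\leq K$ and $\tr(AP)\leq K\d$. Then $|I(P)|=o(N/\ell^2)$. For every $I\supset I(P)$ with $|I|=o(N/\ell^2)$,
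$$
\|h_P\one_{I^c}\|^2=2\|P\|_F^2+o(\s_P^2).
$$
\end{lemma}

\begin{proof}
Write $\|h\|_\tau:=\|\min(|h|,\tau)\|$. It is enough to show that
\begin{equation}\label{eq:trunc}
\|h_P\|_\tau=\sqrt2\,\|P\|_F+o(\s_P)\qquad\text{for }\tau=\ell\s_P/2\text{ and }\tau=\ell\s_P .
\end{equation}
Indeed, the difference of the two squared norms is at least $\frac34\ell^2\s_P^2|I(P)|/N$, and both claims follow. We will use that $x\mapsto\min(|x^2-t|,\tau)$ is $O(\ell)$-Lipschitz on $x\geq0$ when $t=O(1)$ and $\tau=O(\ell^2)$.

Take $m=\lceil\ell^3/\d\rceil$ and $\Sigma=\ell^{13}\Pi_s(A+\d)^{-1}$, so that $\bar\Sigma=o(1)$ by \eqref{eq:low}. Fix $\z>0$. Let $\cB$ be the set of $Y$ with $\|Y\|^2\leq K+1$ such that
$$
\big|\|h_{P_Y}\|_\tau-\sqrt2\,\|P_Y\|_F\big|>\z\s_{P_Y}\qquad\text{for }\tau=\ell^{1/2}\s_{P_Y}\text{ or }\tau=\ell^2\s_{P_Y}.
$$
Fix $Y$ with $\|Y\|^2\leq K+1$, and put $Q=Y^TY/N$ and $\s=\s_{P_Y}$. Let $\Gamma$ be a standard Gaussian $N\times m$ matrix with rows $\xi_i$. Then $OY$ has the law of $\Gamma(\Gamma^T\Gamma/N)^{-1/2}Q^{1/2}$, and this matrix is independent of $\Gamma^T\Gamma$. With probability at least $1/2$ we have $\|(\Gamma^T\Gamma/N)^{1/2}-1\|_\op\leq C\sqrt{m/N}$. On that event, replacing the matrix by $\Gamma Q^{1/2}$, with the same centring $\tr Q$, changes $\|h\|_\tau$ by $O(\ell\sqrt{m/N})=o(\sqrt\d)$.

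The variables $\min((\xi_i^TQ\xi_i-\tr Q)^2,\tau^2)$ are independent and bounded by $\ell^4\s^2$. By \eqref{eq:mom} their mean is $2\|Q\|_F^2+O(\s^2/\ell)$. Hoeffding's inequality thus gives
$$
\PP(OY\in\cB)\leq8\exp(-c\z^4N/\ell^8)\leq\exp(-N/\ell^9).
$$
Since $mN\tr(\Sigma^{-1}P)=O(N/\ell^{10})$, Lemma \ref{lem:transfer} yields $\GG_P(\cB)=o(1)$ for all admissible $P$.

By \eqref{eq:diag}, \eqref{eq:sample} and the Lipschitz bound, with $\GG_P$-probability $1-o(1)$ we also have $\|Y\|^2\leq K+1$ and
$$
\|P_Y-P\|_F=o(\sqrt\d),\qquad \|h_{P_Y}\|_\tau=\|h_P\|_\tau+o(\sqrt\d)
$$
for the two values of $\tau$ in \eqref{eq:trunc}. Pick such a $Y$ outside $\cB$. As $\|h\|_\tau$ is monotone in $\tau$, we obtain \eqref{eq:trunc} up to an error $O(\z\s_P)$, and $\z$ is arbitrary.
\end{proof}

Suppose that $P$ and $P'$ are as in the lemma, with Frobenius norms $O(\sqrt\d)$. If $I$ contains $I(P)\cup I(P')\cup I(P+P')$ and $|I|=o(N/\ell^2)$, then polarisation gives
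\begin{equation}\label{eq:pol}
\av{h_Ph_{P'}\one_{I^c}}=2\tr(PP')+o(\d).
\end{equation}
The next estimate is less precise, but it includes all modes and all sites.

\begin{lemma}\label{lem:all}
If $P\succeq0$, $\tr P=1$ and $\|P\|_\op\leq K\d$, then $\rho_i:=\sqrt{NP_{ii}}$ satisfies $\|\rho-1\|^2\leq C(\tr(AP)+\d)$.
\end{lemma}

\begin{proof}
Take $m=\lceil1/\d\rceil$ and $\Sigma=(A+\d)^{-1}$. Then $\bar\Sigma$ is of order one and $\|\Sigma/N\|_\op\leq\d$. Chevet's inequality \cite[Section 8.7]{Ve} states that $\E\|B\Gamma\|_\op\leq C(\|B\|_F+\sqrt m\|B\|_\op)$. So there is $K'$ such that $\|P_Y\|_\op\leq K'\d$ with $\GG_P$-probability at least $3/4$.

For dyadic $t\in[\d,2(L+1)]$ and a large constant $M$, let
$$
\cB_t:=\{Y:\|P_Y\|_\op\leq K'\d,\ \Phi(Y)^2\geq Mt\},\qquad \Phi(Y)^2:=\av{(|y_i|-\|Y\|)^2}.
$$
For fixed $Y$, the map $O\mapsto\Phi(OY)$ is $\|P_Y\|_\op^{1/2}$-Lipschitz. By \eqref{eq:mom} its mean square is at most $2\|P_Y\|_F^2/\tr P_Y\leq2\|P_Y\|_\op$. Thus $\PP(OY\in\cB_t)\leq\exp(-cMNt/(K'\d))$.

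Choose $t$ between $\tr(AP)+\d$ and twice this number. Lemma \ref{lem:transfer} gives $\GG_P(\cB_t)\leq1/4$ if $M$ is large. By \eqref{eq:diag} and \eqref{eq:sample}, a sample from $\GG_P$ then shows that
$$
\big\|\sqrt{\rho^2+\bar\Sigma}-\sqrt{1+\bar\Sigma}\big\|^2\leq Ct .
$$
The left side is at least $c\|\rho-1\|^2$.
\end{proof}

We now compute the cost of changing the lengths by means of the high modes. Put
$$
\eta:=\d s^{-32},\quad k:=\cN(\eta),\quad G:=A^{-1}(1-\Pi_s),\quad \chi_N:=\frac{\tr G}{N-k},\quad q:=\frac G{\chi_N}+\Pi_\eta .
$$
By (iii) and \eqref{eq:low}, $\chi_N\to\chi$. The matrix $q-1$ is traceless, vanishes on $u_1,\dots,u_k$, and has norm $O(1/s)$. We call a function $\f$ \emph{flat} if $\max_i|\f_i|\leq\sqrt\d/s$.

\begin{lemma}\label{lem:high}
Let $V$ be a configuration with $E(V)\leq K\d$ and $\|P_V\|_\op\leq s^{32}$, and let $\f$ be flat. There is $T\in\R^{N\times n}$ with
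\begin{equation}\label{eq:T}
t_i\cdot v_i=\f_i,\qquad \max_i|t_i|\leq\d^{1/4},\qquad \|T-q\f V\|\leq s^4\sqrt\d .
\end{equation}
Moreover $\av{|t|^4}=o(\d)$, and
\begin{equation}\label{eq:cost}
(\f V,G\f V)\leq\chi_N\|\f\|^2+o(\d),\qquad E(T)\leq\frac{\|\f\|^2}{\chi_N}+o(\d).
\end{equation}
\end{lemma}

\begin{proof}
By scaling, \eqref{eq:T} follows if for $\max|\f_i|\leq1$ we find $T$ with $t_i\cdot v_i=\f_i$, $|t_i|\leq2s^{-8}$ and $\|T-q\f V\|=O(s^6)$. We condition on $U=(u_1,\dots,u_k)$.

We first discretise. By (i), $k\leq LN\d^{(3\g+1)/4}$. This implies $k\min(k,n)\leq N$, both when $\d=1/n$ and when $\d=\d_N$. Write $\Pi_\eta V=\sqrt NUC$, with $\|C\|_F\leq1$. After a rotation of spin space, $C$ has at most $\min(k,n)$ non-zero columns. Replace $C$ by a point $C^0$ of a $\d$-net, and let $V^0$ be obtained by normalising the rows of $\sqrt NUC^0$. (Here and below a zero row is normalised to a fixed unit vector.) Since $\|V-\Pi_\eta V\|^2\leq Ks^{32}$, we have
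$$
\|V-V^0\|=O(s^{16}),\qquad \|P_{V^0}\|_\op=O(s^{32}).
$$
Replace also $\f$ by a point $\f^0$ of a grid of mesh $\d$ in $[-1,1]^N$. There are at most $e^{CN\ell}$ pairs $(V^0,\f^0)$, all determined by $U$, and we keep those that satisfy the operator norm bound.

Fix such a pair, and let $\xi_i$ be the rows of $(q-1)\f^0V^0$. For fixed vectors $x,y$, the variable $x^T(q-1)y$ is centred. By \eqref{eq:conc} on $SO(N-k)$, its $L^4$ norm is at most $C|x||y|/(s\sqrt N)$. Summing over the columns with Minkowski's inequality gives $\E|\xi_i|^4\leq Cs^{-4}$. Taking $y=\f^0V^0v^0_i$ gives $\E(\xi_i\cdot v_i^0)^2\leq Cs^{30}$.

Let $\Phi$ be the $\|\cdot\|$-distance from $q\f^0V^0$ to the set
$$
\{T:\ t_i\cdot v^0_i=\f^0_i,\ |t_i|\leq s^{-8}\text{ for all }i\}.
$$
We reach this set by removing from each $\xi_i$ its component along $v_i^0$, or the whole of $\xi_i$ if $|\xi_i|>s^{-8}/2$. Hence $\E\Phi^2\leq C(s^{30}+s^{12})$. As a function of the remaining eigenvectors, $\Phi$ is $O(s^{15})$-Lipschitz. By \eqref{eq:conc}, $\Phi=O(s^6)$ outside an event of probability $2\exp(-cNs^{-18})$, and this allows a union bound over all pairs.

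Let $T^0$ be the nearest point of the set, and put $t_i:=t_i^0+(\f_i-t_i^0\cdot v_i)v_i$. Then $|t_i|\leq2s^{-8}$, $\|T-T^0\|=O(s^8)$ and $\|q\f V-q\f^0V^0\|=O(s^{15})$. This proves \eqref{eq:T}.

For flat $\f$ we get $\|T\|=O(\sqrt\d/s^2)$, whence $\av{|t|^4}=o(\d)$. Also $(\f V,q\f V)=(\f V,T)+o(\d)=\|\f\|^2+o(\d)$. The bounds \eqref{eq:cost} now follow from $G\preceq\chi_Nq$ and $qAq\preceq q/\chi_N+\eta$.
\end{proof}

\subsection{Energy of the Metastable States}

We begin with a lower bound that holds for all configurations of low energy.

\begin{proposition}\label{pr:lower}
Let $V$ be a configuration with $E(V)\leq K\d$. Write $V=Y+Z$ with $Y=\Pi_sV$, and put $h:=h_{P_Y}$ and $\tilde h:=h\one_{I(P_Y)^c}$. Then
$$
\tr P_Y=1-o(1),\qquad\|P_Y\|_F^2=O(\d),\qquad \|P_V-P_Y\|_F^2=o(\d),
$$
and
\begin{equation}\label{eq:lower}
E(V)\geq F(P_Y)+E\Big(Z+\frac{G\tilde hV}{2\chi_N}\Big)-o(\d)\geq E^g_n-o(\d).
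\end{equation}
\end{proposition}

\begin{proof}
We have $\|Z\|^2\leq K\d/s$. Since $|v_i|=1$,
\begin{equation}\label{eq:h}
h_i=-2v_i\cdot z_i+|z_i|^2+\|Z\|^2 .
\end{equation}
Off $I(P_Y)$ we have $|y_i|=O(\ell)$, so $|h_i|\leq C\ell|z_i|+\|Z\|^2$. Lemma \ref{lem:low} then gives the preliminary bound $\s_{P_Y}=O(\ell\sqrt{\d/s})$. Consequently $\tilde h$ is flat, $\|P_V\|_\op\leq s^{32}$, and
$$
\|P_V-P_Y\|_F\leq2\|P_Y\|_\op^{1/2}\|Z\|+\|Z\|^2=o(\sqrt\d).
$$
By \eqref{eq:h}, every flat $\f$ satisfies
\begin{equation}\label{eq:phih}
\av{\f h}=-2(\f V,Z)+o(\d).
\end{equation}
We expand the square and use \eqref{eq:phih} and \eqref{eq:cost} with $\f=\tilde h$:
$$
E\Big(Z+\frac{G\tilde hV}{2\chi_N}\Big)=E(Z)+\frac{(\tilde hV,Z)}{\chi_N}+\frac{(\tilde hV,G\tilde hV)}{4\chi_N^2}\leq E(Z)-\frac{\|\tilde h\|^2}{4\chi_N}+o(\d).
$$
Thus $\|\tilde h\|^2=O(\d)$, and Lemma \ref{lem:low} gives $\|\tilde h\|^2=2\|P_Y\|_F^2+o(\d)$. As $E(V)=E(Y)+E(Z)$, the first inequality in \eqref{eq:lower} follows. The second follows from \eqref{eq:Eg} with $\mu=\mu_n$.
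\end{proof}

For a configuration $V$, put $d_i:=-v_i\cdot(AV)_i$ and $S:=A+d$, and write $S[Z]:=(Z,SZ)$. Then $\av d=-E(V)$. The configuration is metastable exactly when
\begin{equation}\label{eq:meta}
SV=0,\qquad S[X]\geq0\quad\text{for all $X$ with $x_i\cdot v_i=0$ for every $i$}.
\end{equation}
In that case $\|d\|^2=\|AV\|^2\leq LE(V)$.

We test \eqref{eq:meta} on random directions. The first inequality below is of the kind used in \cite{MMMO,MB}. The second has the sharp constant, because the direction is made tangent at the least possible cost.

\begin{lemma}\label{lem:second}
Let $V$ be metastable, let $R\in\R^{n\times m}$ have orthonormal columns, and put $w_i:=R^Tv_i$. For every $Z\in\R^{N\times n}$,
\begin{equation}\label{eq:crude}
S[Z]+\frac1m\Big\langle|w_i|^2\big((L+d_i)|z_i|^2-2z_i\cdot(SZ)_i\big)\Big\rangle\geq0 .
\end{equation}
If moreover $E(V),E(Z)\leq K\d$, $\max|z_i|\leq K$ and $m\geq1/(K\d)$, then
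\begin{equation}\label{eq:sharp}
S[Z]\geq-\frac{\|VR\|^2\|Z\|^2}{\chi m}-o(\d).
\end{equation}
\end{lemma}

\begin{proof}
Let $M:=\Gamma R^T/\sqrt m$, where $\Gamma$ is a standard Gaussian $n\times m$ matrix, and let $\E$ denote the average over $\Gamma$. Put $\f_i:=z_i^TMv_i$. For every fixed matrix $X$,
\begin{equation}\label{eq:M}
\E\,S[ZM]=S[Z],\qquad \E\f_i^2=\frac{|z_i|^2|w_i|^2}m,\qquad \E(XM,\f V)=\frac{\av{|w|^2\,x\cdot z}}m .
\end{equation}
The direction $ZM-\f V$ is tangent, and $S[\f V]\leq\av{(L+d)\f^2}$. This gives \eqref{eq:crude}.

For \eqref{eq:sharp}, let $\f'$ be $\f$ restricted to the sites where $|\f_i|\leq\sqrt\d/s$. Each $\f_i$ is Gaussian with variance $O(\d)$, so $\E\|\f-\f'\|^2=o(s^2\d)$. By Proposition \ref{pr:lower}, Lemma \ref{lem:high} applies to $(V,\f')$. Let $T$ be the matrix it provides, and put $T':=T+(\f-\f')V$. Then $ZM-T'$ is tangent, and $\E\|T'-q\f V\|^2=o(\d)$.

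We have $\|SZ\|\leq\|AZ\|+K\|d\|=O(\sqrt\d)$. Hence, by \eqref{eq:M},
$$
\E(SZM,T')=\E(qSZM,\f V)+o(\d)=O\Big(\frac{\sqrt\d}{sm}\Big)+o(\d)=o(\d).
$$
Next, $\E\av{|d||t'|^2}\leq\|d\|(\E\av{|t'|^4})^{1/2}=o(\d)$. So \eqref{eq:cost} gives $\E\,S[T']\leq\E\|\f\|^2/\chi+o(\d)$, and \eqref{eq:meta} yields
$$
0\leq\E\,S[ZM-T']\leq S[Z]+\frac{\av{|z|^2|w|^2}}{\chi m}+o(\d).
$$
Finally, apply Lemma \ref{lem:low} to $P_{\Pi_sVR}\preceq P_{\Pi_sV}$, and recall that $\|V-\Pi_sV\|=o(1)$. It follows that $|w_i|^2=\|VR\|^2+o(1)$ outside a set of $o(N)$ sites. As $|w_i|$ and $|z_i|$ are bounded, $\av{|z|^2|w|^2}=\|Z\|^2\|VR\|^2+o(1)$.
\end{proof}

\begin{proof}[Proof of (a) and (b)]
Let $Y^g$ be the Gaussian ground state, whose $j$-th column is $(N\chi(\mu_n-a_j)_+)^{1/2}u_j$. Thus $P_{Y^g}=P_n$ and $\|AY^g\|=O(\d)$. Put $\rho_i:=|y^g_i|$ and $h^g:=h_{P_n}=\rho^2-1$, and let $V^g$ be $Y^g$ with normalised rows. By Lemma \ref{lem:all}, $\|V^g-Y^g\|^2=O(\d)$. Hence $E(V^g)$ and $\|P_{V^g}\|_\op$ are $O(\d)$.

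The quantity $\|(|\rho-1|-\sqrt{\ell\d})_+\|$ has mean square $O(\d/\ell)$ by \eqref{eq:mom}, and is $O(\sqrt\d)$-Lipschitz in $O$. It is therefore $o(\sqrt\d)$, so that
\begin{equation}\label{eq:ui}
\|(\rho-1)\one_I\|=o(\sqrt\d)\qquad\text{whenever }|I|=o(N/\ell^2).
\end{equation}

Let $V$ be metastable. Inequality \eqref{eq:crude} with $R=1$ and $Z=V^g$ gives $E(V^g)-E(V)=S[V^g]\geq-L/(n-2)$. Thus $E(V)=O(\d)$, and we may use Proposition \ref{pr:lower} and its notation.

\smallskip
\emph{The multipliers.} Let $\f$ be flat, and let $T$ be given by Lemma \ref{lem:high}. Since $dV=-AV$,
$$
\av{d\f}=-(AV,T)=-(AV,q\f V)+o(\d)=-\frac{(Z,\f V)}{\chi_N}-(A\Pi_\eta V,\f V)+o(\d).
$$
As $\|A\Pi_\eta V\|^2\leq\eta E(V)$, the term with $\Pi_\eta$ is $o(\d)$. By \eqref{eq:phih},
\begin{equation}\label{eq:weak}
\av{d\f}=\frac{\av{\f h}}{2\chi_N}+o(\d).
\end{equation}

\emph{A trial state.} Let $I:=I(P_Y)\cup I(P_n)\cup I(P_Y+P_n)$, and put
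$$
\psi:=-\tfrac12h\one_{I^c},\qquad \f:=\tfrac12(h^g-h)\one_{I^c}.
$$
Both functions are $O(\ell\sqrt\d)$ pointwise. Let $T$ be given by Lemma \ref{lem:high} for $(V^g,\psi)$. Normalise the rows of $Y^g$ that lie in $I$, and then add $T$. The $i$-th row of the result has length $1+\f_i+O(\ell^2\d+|t_i|^2)$. Rescale it to have length exactly $1+\f_i$, and call the resulting matrix $X$.

By \eqref{eq:ui} and $\av{|t|^4}=o(\d)$, we have $\|X-Y^g-T\|=o(\sqrt\d)$. In particular $\|X-Y^g\|=o(1)$. Since $(AY^g,T)=o(\d)$, Lemma \ref{lem:low} and \eqref{eq:cost} give
$$
E(X)\leq\tr(AP_n)+\frac{\|\psi\|^2}\chi+o(\d)=\tr(AP_n)+\frac{\|P_V\|_F^2}{2\chi}+o(\d).
$$
By \eqref{eq:weak} and \eqref{eq:pol},
$$
\av{d|x|^2}=-E(V)+2\av{d\f}+o(\d)=-E(V)+\frac{\tr(P_VP_n)-\|P_V\|_F^2}\chi+o(\d).
$$
Adding the two relations, we obtain
\begin{equation}\label{eq:trial}
S[X]\leq E^g_n-E(V)-\frac{\|P_V-P_n\|_F^2}{2\chi}+o(\d).
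\end{equation}

\emph{The Hessian.} Fix $\z\in(0,1/2)$ and let $m:=\lfloor\z/\d\rfloor\leq n/2$. Let $p_1\geq\dots\geq p_n$ be the eigenvalues of $V^TV/N$, and put $p:=p_{n-m+1}\leq2\d$. Let the columns of $R$ be eigenvectors for the $m$ smallest ones, so that $\|VR\|^2\leq mp$.

If $p\leq\z\d$, then \eqref{eq:sharp} for $X$ and \eqref{eq:trial} give $E(V)\leq E^g_n+\z\d/\chi+o(\d)$.

If $p>\z\d$, let $Q$ be the projector on the top $n-m$ eigenvectors of $P_V$. There is a matrix $M$ with $VM=QY^g$ and $\|M\|_\op^2\leq\|P_n\|_\op/p=O(1/\z)$. The matrix $X-VM$ has bounded rows and energy $O(\d)$. Moreover $S[X-VM]=S[X]$ and $\|X-VM\|^2=\tr((1-Q)P_n)+o(1)$. So \eqref{eq:sharp} and \eqref{eq:trial} give
$$
2\chi\big(E(V)-E^g_n\big)\leq2p\tr((1-Q)P_n)-\|P_V-P_n\|_F^2+o(\d).
$$
With $B:=P_V+p(1-Q)$, the right side is $2\tr(BP_n)-\|P_n\|_F^2-\|P_V\|_F^2+o(\d)$. As $P_n$ has rank at most $n$, the first two terms together are at most the sum of the squares of the $n$ largest eigenvalues of $B$. These eigenvalues are $p_j$ for $j\leq n-m$, and $p_j+p$ for $n-m<j\leq n$. The right side is thus at most $3mp^2+o(\d)\leq12\z\d+o(\d)$.

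Since $\z$ is arbitrary, $E(V)\leq E^g_n+o(\d)$. Together with \eqref{eq:lower} this proves (a). It also shows that $F(P_Y)\leq E^g_n+o(\d)$, so Lemma \ref{lem:gauss} proves (b).
\end{proof}

We record a consequence. The second term in \eqref{eq:lower} must be $o(\d)$ at a metastable state, and $\|AY\|^2\leq sE(V)$. Hence $\|d\|=\|AV\|\leq\|\tilde h\|/(2\chi)+o(\sqrt\d)$. Comparing this with \eqref{eq:weak} for $\f=\tilde h$, we find $\|d-\tilde h/(2\chi)\|=o(\sqrt\d)$. If $n\geq\e r_N$, then (b) and \eqref{eq:pol} allow us to replace $h$ by $h^g$:
\begin{equation}\label{eq:strong}
\Big\|d-\frac{h^g\one_{I^c}}{2\chi}\Big\|=o(\sqrt\d)\qquad\text{for all }I\supset I(P_n)\text{ with }|I|=o(N/\ell^2).
\end{equation}

\subsection{Exactness of the Duality}

In this subsection $\d=\d_N$. Let $V^*$ be a ground state for $n=N$, with multipliers $d^*$, and put $S^*:=A+d^*$. By complementary slackness $d^*$ is the maximiser in \eqref{eq:sdp}, so $S^*\succeq0$. By (a), $E^*=E(V^*)=E^g_N+o(\d)$.

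\begin{lemma}\label{lem:sup}
$\max_i|d^*_i|=o(1)$.
\end{lemma}

\begin{proof}
By a union bound it is enough to treat the first site. We omit the stars. Let $\xi$ be a uniform unit vector orthogonal to $e_1$, independent of $A$. The reflection $\Theta:=1-(e_1-\xi)(e_1-\xi)^T$ exchanges $e_1$ and $\xi$. Put $A':=\Theta A\Theta$. Then $(A,A',\xi)$ and $(A',A,\xi)$ have the same law. Let $d'$ and $S'$ be the optimal multipliers and matrix for $A'$. Let $\mathcal E$ and $\mathcal E'$ be $N$ times the two ground state energies.

We know that $\|P_V\|_\op$ and $\|d\|$ are $O(\sqrt\d)$. Put $\kappa:=\d^{1/4}\log^2N$. By concentration on the sphere,
$$
|V^T\xi|=1+O(\kappa),\qquad |V^Td\xi|=O(\kappa),\qquad \max_i|\xi_i|\leq N^{-1/2}\log N .
$$
Set $w:=v_1-V^T\xi$ and $w':=d_1v_1-V^Td\xi$. The first rows of $V':=\Theta V$ and of $-A'V'=\Theta dV$ are $V^T\xi$ and $V^Td\xi$. Their other rows are $v_i+\xi_iw$ and $d_iv_i+\xi_iw'$.

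Normalise the rows of $V'$, obtaining $V''=(1+\f)V'$. Then $\f_1=O(\kappa)$, and $\f_i=-\xi_i\,v_i\cdot w+O(\xi_i^2)$ for $i\neq1$. As $|Vw|^2\leq CN\|P_V\|_\op$, we get $\sum_i\f_i^2=O(\kappa^2)$. Furthermore
$$
\sum_{i\neq1}\f_id_i\,v_i'\cdot v_i=-w\cdot V^Td\xi+O\Big(\sum_i\xi_i^2|d_i|\Big)=O(\kappa),\qquad
\sum_{i\neq1}\f_i\xi_i\,v_i'\cdot w'=O\big(\kappa(1+|d_1|)\big).
$$
Expanding in $\f$, we obtain
$$
\mathcal E'\leq\tr(V''^TA'V'')\leq\mathcal E+C\kappa(1+|d_1|).
$$
By symmetry, $\mathcal E\leq\mathcal E'+C\kappa(1+|d_1'|)$. With $D:=1+|d_1|+|d_1'|$, it follows that
$$
\tr(V''^TS'V'')=\tr(V''^TA'V'')-\mathcal E'\leq C\kappa D .
$$
Since $S'\succeq0$, the Cauchy--Schwarz inequality gives $|(S'V'')_1|^2\leq S'_{11}\tr(V''^TS'V'')\leq C\kappa D^2$. On the other hand $(S'V'')_1=d_1'v_1''+(A'V'')_1$, and $|(A'V'')_1|=O(\kappa)$. Hence $|d_1'|\leq C\sqrt\kappa\,D$, and by symmetry $|d_1|\leq C\sqrt\kappa\,D$. Adding these two bounds gives $D-1=O(\sqrt\kappa)$.
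\end{proof}

\begin{proposition}\label{pr:count}
For every $\z>0$ there is $c>0$ such that $S^*$ has at most $(1+\z)r_N$ eigenvalues below $c\d$.
\end{proposition}

\begin{proof}
Let $m:=\lfloor(1+\z)r_N\rfloor$. Let the columns of $X$ be $\sqrt{N/m}$ times the $m$ lowest normalised eigenvectors of $S^*$. Then $\tr P_X=1$ and $P_X\preceq1/m$. It suffices to prove that $S^*[X]\geq c\d$, and we may assume that $S^*[X]\leq\d$. With $\rho_i:=|x_i|$,
\begin{equation}\label{eq:SX}
S^*[X]=E(X)-E^*+2\av{d^*(\rho-1)}+\av{d^*(\rho-1)^2}.
\end{equation}
We have $\|\rho-1\|^2\leq C(E(X)+\d)$ by Lemma \ref{lem:all}, $\|d^*\|=O(\sqrt\d)$, and $\max|d_i^*|=o(1)$. So \eqref{eq:SX} forces $E(X)$ and $\|\rho-1\|^2$ to be $O(\d)$, and its last term is $o(\d)$.

Let $\hat X$ be $X$ with normalised rows. Then $\|\hat X-X\|^2=O(\d)$, and Lemma \ref{lem:high}, with $n=N$, applies to $\hat X$. Write $X=Y+Z$ with $Y=\Pi_sX$, and put
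$$
I:=I(P_Y)\cup I(P_N)\cup I(P_Y+P_N),\qquad\f:=\frac{h^g\one_{I^c}}{2\chi}.
$$
We have $\rho_i^2-1=h_{P_Y}(i)+2x_i\cdot z_i-|z_i|^2-\|Z\|^2$. Therefore \eqref{eq:strong} and \eqref{eq:pol} give
$$
2\av{d^*(\rho-1)}=\av{\f(\rho^2-1)}+o(\d)=\frac{\tr(P_NP_Y)}\chi+2(\f\hat X,Z)+o(\d).
$$
Completing the square and using \eqref{eq:cost},
$$
E(Z)+2(\f\hat X,Z)\geq-(\f\hat X,G\f\hat X)\geq-\frac{\|P_N\|_F^2}{2\chi}-o(\d).
$$
Now $E^*=\mu_N-\|P_N\|_F^2/(2\chi)+o(\d)$, $\tr P_Y=1-o(1)$, and $A+P_N/\chi-\mu_N=(A-\mu_N)_+$. Inserting all this in \eqref{eq:SX}, we find
$$
S^*[X]\geq\tr\big((A-\mu_N)_+P_Y\big)-o(\d).
$$
Let $j:=\lfloor(1+\z/2)r_N\rfloor$. Since $P_Y\preceq1/m$, the trace is at least $(a_j-\mu_N)(1-j/m-o(1))$. By (ii) this is at least a positive multiple of $\d$.
\end{proof}

\begin{proof}[Proof of (c)]
The function in \eqref{eq:e} satisfies $e'(u)=-(u^{-1}-u^{1/\g})^2/(2\g+2)$, which is negative on $(0,1)$. The statement for $n\leq(1-\e)r_N$ therefore follows from (a), applied with the given $n$ and with $n=N$.

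Let $n\geq(1+\e)r_N$, and let $V$ be metastable. Take $c$ from Proposition \ref{pr:count} with $\z=\e/2$. As $S^*V^*=0$, the rank of $V^*$ is at most $(1+\e/2)r_N$, and we may regard $V^*$ as a configuration with $n$ components. Put
$$
\Delta:=E(V)-E^*=S^*[V]=-S[V^*]\geq0 .
$$
We will show that $\Delta=0$.

By (b), $\|P_{V^*}-P_V\|_F^2=o(\d)$. This difference is traceless and has $O(1/\d)$ positive eigenvalues, so its trace norm is $o(1)$. Choose the rotation of the spins of $V^*$ that minimises the norm of $Z:=V^*-V$. By the singular value decomposition and the Powers--St{\o}rmer inequality \cite{PS},
$$
\|Z\|^2=2-2\|P_V^{1/2}P_{V^*}^{1/2}\|_1\leq\|P_V^{1/2}-P_{V^*}^{1/2}\|_F^2\leq\|P_V-P_{V^*}\|_1=o(1),
$$
where $\|\cdot\|_1$ is the trace norm.

Let $m:=\lfloor\e r_N/2\rfloor$. By counting dimensions, we can choose $R\in\R^{n\times m}$ with orthonormal columns such that the columns of $W:=VR$ are orthogonal to all eigenvectors of $S^*$ with eigenvalue below $c\d$. Then
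\begin{equation}\label{eq:W}
c\d\|W\|^2\leq S^*[W]\leq\Delta,\qquad E(W)=S^*[W]-\av{d^*|w|^2}\leq o(1)\,\frac\Delta\d,
\end{equation}
where we used Lemma \ref{lem:sup}.

We apply \eqref{eq:crude} to $Z$. We have $S[Z]=-\Delta$, $SZ=(d-d^*)V^*$ and $2z_i\cdot v_i^*=|z_i|^2$. The multipliers $d$ of the metastable state cancel, and we are left with
\begin{equation}\label{eq:key}
m\Delta\leq\av{(L+d^*)|z|^2|w|^2}\leq(L+1)\av{|z|^2|w|^2}.
\end{equation}

It remains to see that $W$ cannot concentrate on the few sites where $z_i$ is not small. For every $\theta>0$ there is $t>0$ such that $\|\one_I\Pi_t\|_\op\leq\theta$ for all $I$ with $|I|\leq tN$. Indeed, $\PP(|x^TOy|>\theta/2)\leq2e^{-c'\theta^2N}$ for fixed unit vectors $x,y$. The sets $I$, together with $1/4$-nets of the unit spheres in dimensions $|I|$ and $\cN(t)$, give at most $e^{\omega(t)N}$ choices, where $\omega(t)\to0$ as $t\to0$.

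The set $I:=\{i:|z_i|>\theta\}$ has $o(N)$ elements, so $\|\one_IW\|\leq\theta\|W\|+(E(W)/t)^{1/2}$. Since $|z_i|\leq2$, \eqref{eq:W} gives
$$
\av{|z|^2|w|^2}\leq\theta^2\|W\|^2+4\|\one_IW\|^2\leq\Big(\frac{9\theta^2}c+o(1)\Big)\frac\Delta\d .
$$
The product $m\d$ is bounded away from zero. For a small enough fixed $\theta$ and large $N$, \eqref{eq:key} thus implies $\Delta\leq\Delta/2$. Hence $\Delta=0$.
\end{proof}

\section{Conclusions and Outlooks}\label{sec:concl}

Under \textbf{H}, the $N$ spherical constraints act on the metastable states, to leading order, as one mass and one quartic term. The strength of that term depends on the bulk of the spectrum only through $\chi$. Proposition \ref{pr:count} and part (c) also show that every solution of the semidefinite program has rank $(1+o(1))r_N$. So, to leading order, the Burer--Monteiro method needs no more components than the solution itself has. Every exponent in $(0,1/2)$ occurs for $r_N$, as one sees by taking $a_j=((j-1)/N)^{1/\g}$.

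We return to the model that motivated \cite{GT}. Let $\xi^1,\dots,\xi^M$ be independent standard Gaussian patterns in $\R^N$, with $M/N\to\alpha\in(0,\infty)$, and let $J_{ij}=N^{-1}\sum_\nu\xi_i^\nu\xi_j^\nu$.

\begin{corollary}
The Theorem holds for the Hopfield model with Gaussian patterns and $n$-component spins, at every load $\alpha$, with
$$
r_N=\Big(\frac{\sqrt\alpha}{1+\sqrt\alpha}\Big)^{1/5}r_N^{SK}.
$$
If $1\ll n\ll N^{2/5}$, then with probability tending to one every metastable state satisfies
$$
-\frac{H_N(V)}N=\lambda_1-\frac{1+\sqrt\alpha+o(1)}{2n}.
$$
\end{corollary}

\begin{proof}
The matrix $J$ is orthogonally invariant. Its spectrum converges to the Marchenko--Pastur law, whose continuous part has density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi x)$, where $\lambda_\pm=(1\pm\sqrt\alpha)^2$. In a fixed neighbourhood of the upper edge, the eigenvalues are within $N^{-2/3+o(1)}$ of the quantiles of the law with parameter $M/N$, with probability tending to one \cite{BEKYY}. Hence \textbf{H} holds with
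$$
\g=\frac32,\qquad b=\frac{2\alpha^{1/4}}{3\pi(1+\sqrt\alpha)^2},\qquad \chi=\frac1{1+\sqrt\alpha}.
$$
Substitute these values in \eqref{eq:r} and \eqref{eq:e}.
\end{proof}

Three questions are left open. First, $r_N$ is the threshold for the metastable states to solve the relaxation. Below it we prove that they are asymptotically optimal among $n$-component configurations, but we do not decide whether some of them fail to be exact ground states. Second, the proofs use rotation invariance in an essential way, so they do not cover the general Wigner couplings of \cite{GT} or binary patterns. Third, we have worked at zero temperature, and the corresponding threshold for the free energy remains to be found.

\end{document}
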